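\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Classification of Privacy--Utility Tradeoffs for Estimation under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the number $n^*(\epsilon)$ of samples needed for a statistical task depends on the local privacy level $\epsilon$. Put $\kappa(\epsilon)=(e^\epsilon-1)^2/e^\epsilon$. For estimating a distribution on $k$ letters, the results of Ye and Barg show that $1/n^*(\epsilon)$ is proportional, up to constants, to $\min\{\kappa(\epsilon),k\}$. Other problems have other curves, which have been derived one problem at a time.

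We determine all possible curves. For every estimation problem with squared-error loss and every binary testing problem, in the non-interactive model, $1/n^*(\epsilon)$ is within universal constant factors of a mixture $\sum_k w_k\min\{\kappa(\epsilon),k\}$ of the Ye--Barg curves. Conversely, every finite mixture occurs, up to scale. The main tool is an explicit transformation that turns any $\epsilon$-private scheme into an $\epsilon'$-private one, $\epsilon'<\epsilon$, with the same bias and no larger variance at every distribution, using at most $\lceil 8\kappa(\epsilon)/\kappa(\epsilon')\rceil$ times as many samples. Interactive protocols obey a different law. In the medium privacy regime their worst-case cost of passing from $\epsilon$ to $\epsilon'$ is $e^{2\epsilon-\epsilon'}$ rather than $e^{\epsilon-\epsilon'}$, up to a factor $O(\epsilon^3)$, once $\epsilon-\epsilon'\ge3\ln\epsilon$.
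\end{abstract}

\section{Introduction}
In the local model of differential privacy, each individual randomizes a sample before releasing it, and a parameter $\epsilon$ bounds how much the release can reveal. Choosing $\epsilon$ requires knowing what it costs. If a task can be carried out with $n$ samples at level $\epsilon$, how many are needed at a stricter level $\epsilon'$? More generally, what can the sample complexity $n^*(\epsilon)$ look like as a function of $\epsilon$?

We answer these questions without assumptions on the statistical model. The answer is expressed through the function
\[
\kappa(\epsilon)=\frac{(e^\epsilon-1)^2}{e^\epsilon}=e^\epsilon+e^{-\epsilon}-2,
\]
which behaves as $\epsilon^2$ for small $\epsilon$ and as $e^\epsilon$ for large $\epsilon$.

\subsection{Existing results}
Ye and Barg \cite{YB18} determined the minimax rate of discrete distribution estimation in the medium privacy regime $1\ll e^\epsilon\ll k$. It is attained by subset selection, a scheme also found by Wang et al.\ \cite{Wang16}; the exact constant appears in \cite{YB19}. Together with the earlier results for low and high privacy, their theorem says that mean square error $\alpha$, for $\alpha$ small in terms of $k$, requires
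\begin{equation}\label{eq:YB}
n^*(\epsilon)=\Theta\Big(\frac{k/\alpha}{\min\{\kappa(\epsilon),k\}}\Big)
\end{equation}
samples. Other problems behave differently. In high-dimensional mean estimation the gain from a large $\epsilon$ is only linear in $\epsilon$ \cite{DR19}. In simple hypothesis testing, Pensia et al.\ \cite{PAJL} found curves that fall, stay flat over an arbitrarily long interval, and then fall again.

The general results that we know are of two kinds. Contraction inequalities \cite{DJW18,AZ24} bound divergences between privatized distributions by multiples of $(e^\epsilon-1)^2$ or $\kappa(\epsilon)$. They show how particular lower-bound methods scale with $\epsilon$, but they do not compare the true sample complexities at two levels. Simulation through statistical queries \cite{KLNRS} does give such a comparison, but it loses polynomial factors in the sample size. Even the rule that $n^*(\epsilon)$ scales as $\epsilon^{-2}$ for $\epsilon\le1$ has been established class by class, for instance for linear queries up to logarithmic factors \cite{ENU20} and for problems derived from two-party communication \cite{JMR20}. For communication constraints in place of privacy, a general simulation of samples was given by Acharya, Canonne and Tyagi \cite{ACT20}.

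\subsection{Our contributions}
Our main result, Theorem~\ref{thm:main}, says that the curves \eqref{eq:YB} generate all the others. Take any family of distributions, any target with values in a Hilbert space, and any required mean square accuracy. Then there are weights $w_k\ge0$ such that the non-interactive sample complexity satisfies
\[
\frac1{10}\sum_k w_k\min\{\kappa(\epsilon),k\}\le\frac1{n^*(\epsilon)}\le3\sum_k w_k\min\{\kappa(\epsilon),k\}\qquad\text{for all }\epsilon>0.
\]
Conversely, every finite mixture is, up to scale and universal constants, the curve of a simple hypothesis test. No regularity, dimension or large-sample assumption is made. In particular, the $\epsilon^{-2}$ rule holds for every problem, and no problem gains more from relaxing privacy than discrete distribution estimation does.

The proof is constructive. We show that subset selection is one instance of an operation that can be applied to any mechanism: take a union of several of its random subsets. This lowers the privacy level from $\epsilon$ to $\epsilon'$ at the cost of a factor $\lceil8\kappa(\epsilon)/\kappa(\epsilon')\rceil$ in sample size, whatever the estimator (Theorem~\ref{thm:down}). As a consequence, every non-interactive lower bound for squared error proved at $\epsilon=1$ extends to all larger $\epsilon$. The same is true for $\ell_1$ loss and for testing.

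We also show that the restrictions to non-interactive schemes and to a class of losses cannot be removed (Theorem~\ref{thm:int} and Remark~\ref{rem:loss}). There is a testing problem that two rounds of interaction solve with $O(\epsilon)$ samples at level $\epsilon$, while every protocol at level $\epsilon-3\ln\epsilon$ needs more than $e^\epsilon$ samples. A general simulation shows that this example is the worst possible up to a factor $O(\epsilon^3)$.

Sect.~\ref{sec:pre} contains the definitions and Sect.~\ref{sec:new} the transformations between privacy levels. The classification is proved in Sect.~\ref{sec:class}, and interactive protocols are treated in Sect.~\ref{sec:int}.

\section{Preliminaries and problem formulation}\label{sec:pre}
\textbf{Notation:} All alphabets are standard Borel spaces. A mechanism $Q$ is a Markov kernel from $\cX$ to $\cY$. We write $Q_x$ for its output law on input $x$, and $pQ$ for its output law when the input has law $p$. It is \emph{$\epsilon$-private} if $Q_x\le e^\epsilon Q_{x'}$ as measures for all $x,x'$. Given two levels $0<\epsilon'<\epsilon$, we abbreviate
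\[
b=e^\epsilon-1,\qquad b'=e^{\epsilon'}-1,\qquad \kappa=\kappa(\epsilon),\qquad\kappa'=\kappa(\epsilon').
\]
The KL divergence is denoted by $D$. Since $(z-1)^2/z=z+z^{-1}-2$, we have
\begin{equation}\label{eq:basic}
(z-1)^2\le\kappa(\epsilon)\,z\qquad\text{for }e^{-\epsilon}\le z\le e^\epsilon .
\end{equation}

A \emph{problem} consists of a family $\cP$ of distributions on $\cX$, a target $\theta:\cP\to\cH$ with values in a separable real Hilbert space, and an accuracy requirement $\alpha:\cP\to(0,\infty)$. A constant $\alpha$ gives the minimax problem. Letting $\alpha$ vary covers adaptive and instance-dependent requirements.

An \emph{$\epsilon$-private scheme of size $n$} consists of $\epsilon$-private mechanisms $Q_1,\dots,Q_n$ and an estimator $\hat\theta$. The mechanisms are applied independently to i.i.d.\ samples from $p$, with outputs $Y_1,\dots,Y_n$. The risk at $p$ is $\E_p\|\hat\theta(Y_1,\dots,Y_n)-\theta(p)\|^2$. A \emph{randomized scheme} picks one of countably many schemes at random, independently of the data, and its risk is the average risk.

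\begin{definition}
The sample complexity $n^*(\epsilon)$ is the infimum of the expected sizes of $\epsilon$-private randomized schemes whose risk is at most $\alpha(p)$ at every $p\in\cP$.
\end{definition}

\begin{remark}
Random size is only a convenience. Let the expected size be $n$, and condition on the size being at most $(1+1/\gamma)n$. By Markov's inequality this multiplies the risk at every $p$ by at most $1+\gamma$.
\end{remark}

\begin{remark}\label{rem:other}
Testing between two composite hypotheses is the case $\theta\in\{0,1\}$, $\alpha=1/12$. Thresholding an estimator with this risk gives error probability at most $1/3$, and a majority vote over a constant number of such tests gives risk at most $1/12$.

More generally, suppose that a loss has the form $\ell(u,v)=\|\phi(u)-\phi(v)\|^2$. The $\ell_q^q$ losses on $\mathbb R^k$ with $0<q\le2$ are of this form \cite{Sch38}. An estimate of $\phi(\theta)$ can be rounded to a nearly closest point in the range of $\phi$. Hence Theorems~\ref{thm:down} and~\ref{thm:up} below hold for such losses, with the risk multiplied by $4$ and increased by an arbitrarily small amount.
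\end{remark}

\section{New schemes}\label{sec:new}
We start from a normal form, proved in Appendix~\ref{ap:normal}. It is a version of the privacy blanket decomposition of \cite{BBGN19}.

\begin{lemma}\label{lem:normal}
For every $\epsilon$-private $Q$ there are a probability measure $\mu$ on $\cY$, a measurable function $s:\cX\times\cY\to[0,1]$ and a number $a\in(0,1)$ such that, for all $x$,
\begin{equation}\label{eq:normal}
Q_x(dy)=\frac{1+b\,s(x,y)}{1+ba}\,\mu(dy),\qquad\int s(x,y)\,\mu(dy)=a.
\end{equation}
\end{lemma}

The extremal configurations of \cite{KOV16,YB18} are the case $s\in\{0,1\}$. There an output $y$ names the subset $\{x:s(x,y)=1\}$, and subsets that contain the input are favored. Putting $\mu_p(dy)=a^{-1}\big(\int s(x,y)p(dx)\big)\mu(dy)$, we have
\begin{equation}\label{eq:mix}
pQ=(1-\lambda)\mu+\lambda\mu_p,\qquad\lambda=\frac{ba}{1+ba}.
\end{equation}

Our mechanism outputs $r$ subsets and favors their union. For an integer $r\ge1$, let $a_r=1-(1-a)^r$ and define $Q'$ with output alphabet $\cY^r$ by
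\begin{equation}\label{eq:union}
Q'_x(dy_1\cdots dy_r)=\frac{1+b'\big(1-\prod_{l=1}^r(1-s(x,y_l))\big)}{1+b'a_r}\,\mu(dy_1)\cdots\mu(dy_r).
\end{equation}
The numerator lies in $[1,e^{\epsilon'}]$ and integrates to the denominator, so $Q'$ is an $\epsilon'$-private mechanism. To a statistic $g\in L^2(\mu)$, with $\mu(g)=\int g\,d\mu$, we associate the statistic
\begin{equation}\label{eq:lift}
g'(y_1,\dots,y_r)=\mu(g)+\frac{\lambda}{r\lambda'}\sum_{l=1}^r\big(g(y_l)-\mu(g)\big),\qquad
\lambda'=\frac{b'a(1-a)^{r-1}}{1+b'a_r}.
\end{equation}

\begin{example}
Let $Q$ be $k$-ary randomized response, so that $\mu$ is uniform, $s(x,y)=\mathbf 1\{x=y\}$ and $a=1/k$. Then $Q'$ outputs a list of $r$ letters, and lists that contain the input are $e^{\epsilon'}$ times as likely as the others. This is subset selection with sampling with replacement. Applied to the empirical estimator of $Q$, formula \eqref{eq:lift} gives an affine function of the letter counts, as in \cite{YB18}. The value of $r$ chosen below is about $k/(2e^{\epsilon'})$.
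\end{example}

\begin{proposition}\label{prop:var}
For every $p$ and every $g\in L^2(\mu)$,
\[
\E_{pQ'}\,g'=\E_{pQ}\,g,\qquad \Var_{pQ'}g'\le M\Var_{pQ}g,\qquad\text{where } M=\frac{\lambda^2(1-\lambda')}{r\lambda'^2(1-\lambda)}.
\]
If $r=1$, then $M\le(b/b')^2$. If $r=\lceil1/(2e^{\epsilon'}a)\rceil$, then $M\le8\kappa/\kappa'$.
\end{proposition}

\begin{IEEEproof}
We may assume that $\mu(g)=0$. Let $(Z_1,\dots,Z_r)\sim pQ'$. Integrating \eqref{eq:union} over all coordinates but one shows that each $Z_l$ has law $(1-\lambda')\mu+\lambda'\mu_p$. By \eqref{eq:mix} and \eqref{eq:lift}, both means equal $\lambda\mu_p(g)$.

For $l\ne l'$ and any input $x$,
\[
\E\big[g(Z_l)g(Z_{l'})\mid x\big]=-\frac{b'(1-a)^{r-2}}{1+b'a_r}\Big(\int g(y)(1-s(x,y))\,\mu(dy)\Big)^2\le0 .
\]
The variables $g(Z_l)$ have equal means, so their covariances are nonpositive. Thus
\[
\Var_{pQ'}g'\le\frac{\lambda^2}{r\lambda'^2}\Var g(Z_1).
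\]
Since $\lambda'\le b'a/(1+b'a)\le\lambda$, the law of $Z_1$ is at most $\frac{1-\lambda'}{1-\lambda}\,pQ$. A variance is the minimum of $\E(g-c)^2$ over constants $c$, so $\Var g(Z_1)\le\frac{1-\lambda'}{1-\lambda}\Var_{pQ}g$. This proves the variance bound.

For $r=1$ we get $M=\frac{b^2(1+b'a)}{b'^2(1+ba)}\le(b/b')^2$. For general $r$, put $A=e^{\epsilon'}$ and $U=A(1-a)^{1-r}-b'$. Direct substitution gives
\[
\frac{\lambda^2}{1-\lambda}=\frac{b^2a^2}{1+ba}\le a\kappa,\qquad
\frac{1-\lambda'}{\lambda'^2}=\frac{U(U+b'a)}{b'^2a^2}.
\]
Since $b'^2=A\kappa'$, it follows that
\[
M\le\frac{\kappa}{\kappa'}\cdot\frac{U(U+b'a)}{Ara}.
\]
Now let $r=\lceil1/(2Aa)\rceil$. Then $(1-a)^{r-1}\ge1-(r-1)a\ge1-\frac1{2A}$, so $U\le1+\frac A{2A-1}\le2$. Also $Ara\ge1/2$, and hence
\[
\frac{U+b'a}{Ara}\le2U+\frac{b'}A\le4+\frac1{2A-1}-\frac1A\le4 .
\]
Therefore $M\le8\kappa/\kappa'$.
\end{IEEEproof}

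\subsection{From one sample to arbitrary estimators}
Proposition~\ref{prop:var} concerns statistics of a single output. It extends to nonlinear estimators because the map $g\mapsto g'$ is linear and does not depend on $p$.

For every observation considered below, the laws under different $p$ have bounded densities with respect to one another. The $L^2$ spaces of these laws therefore coincide and have equivalent norms. We say that an observation $Z$ \emph{emulates} an observation $Y$ if there is a linear map $T$ between their $L^2$ spaces such that
\[
\E_p\,Tg(Z)=\E_p\,g(Y)\quad\text{and}\quad\Var_pTg(Z)\le\Var_pg(Y)\qquad\text{for all $p$ and $g$.}
\]
This is a constructive strengthening of the less noisy order in its $\chi^2$ form \cite{MP18}. Like that order \cite{PW17}, it is preserved under products.

\begin{lemma}\label{lem:tensor}
Let $Y_1,\dots,Y_n$ be independent under every $p$, and likewise $Z_1,\dots,Z_n$. Suppose that $Z_j$ emulates $Y_j$ for each $j$. Then for every square-integrable $\cH$-valued $\hat\theta(Y_1,\dots,Y_n)$ there is an estimator $\tilde\theta(Z_1,\dots,Z_n)$ such that
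\[
\E_p\tilde\theta=\E_p\hat\theta,\qquad\E_p\|\tilde\theta-h\|^2\le\E_p\|\hat\theta-h\|^2\qquad\text{for all $p$ and all $h\in\cH$.}
\]
\end{lemma}

\begin{IEEEproof}
For every $p$, each emulation map $T_j$ is a contraction of the corresponding $L^2$ spaces. A tensor product of contractions of Hilbert spaces is a contraction. Hence $T=T_1\otimes\dots\otimes T_n\otimes\mathrm{Id}_\cH$ extends by continuity from finite sums of products to all square-integrable $\cH$-valued functions. The extension does not depend on $p$, because the norms are equivalent. It preserves means on products, and so on all functions. Take $\tilde\theta=T\hat\theta$. Then $\E_p\|\tilde\theta\|^2\le\E_p\|\hat\theta\|^2$, and expanding the square gives the claim.
\end{IEEEproof}

\begin{theorem}\label{thm:down}
Let $0<\epsilon'<\epsilon$ and $m=\lceil\min\{8\kappa/\kappa',\,(b/b')^2\}\rceil$. For every $\epsilon$-private scheme of size $n$ and finite risk, there is an $\epsilon'$-private scheme of size $mn$ with the same bias and no larger risk at every $p$.
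\end{theorem}

\begin{IEEEproof}
Replace each mechanism $Q$ by $m$ copies of \eqref{eq:union}, with the better of the two values of $r$, applied to independent samples. By Proposition~\ref{prop:var}, averaging $g'$ over the $m$ outputs emulates one output of $Q$. Apply Lemma~\ref{lem:tensor}.
\end{IEEEproof}

No shared randomness is introduced, and identical mechanisms remain identical. The theorem thus holds verbatim in the model of \cite{YB18}. By \eqref{eq:YB}, the order of $m$ cannot be improved. We next pass in the opposite direction.

\begin{theorem}\label{thm:up}
Let $0<\epsilon'<\epsilon$ and
\[
\eta=\Big(\frac{1-e^{-\epsilon'}}{1-e^{-\epsilon}}\Big)^2=e^{\epsilon-\epsilon'}\,\frac{\kappa'}{\kappa}.
\]
For every $\epsilon'$-private scheme of size $n$ and finite risk, there is an $\epsilon$-private randomized scheme of expected size $\eta n$ with the same bias and no larger risk at every $p$.
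\end{theorem}

\begin{IEEEproof}
Write a mechanism $Q'$ of the given scheme in the form \eqref{eq:normal} with parameter $b'$. Let $Q$ have the same $\mu$ and $s$, and parameter $b$. With probability $\eta$, take a sample and let $Z$ be its privatization by $Q$. Otherwise take no sample and put $Z=*$. Define
\[
Tg(*)=\mu(g),\qquad Tg(y)=\mu(g)+\frac\rho\eta\big(g(y)-\mu(g)\big),\qquad\rho=\frac{b'(1+ba)}{b(1+b'a)}.
\]
Assume again that $\mu(g)=0$. By \eqref{eq:mix}, $\E_pTg=\rho\,\E_{pQ}\,g=\E_{pQ'}\,g$. The ratio $(1+bs)/(1+b's)$ increases with $s$, so
\[
\E_p(Tg)^2=\frac{\rho^2}\eta\,\E_{pQ}\,g^2
\le\frac{\rho^2}\eta\,\frac{(1+b)(1+b'a)}{(1+b')(1+ba)}\,\E_{pQ'}\,g^2
\le\frac1\eta\Big(\frac{b'(1+b)}{b(1+b')}\Big)^2\E_{pQ'}\,g^2=\E_{pQ'}\,g^2 .
\]
Thus $Z$ emulates an output of $Q'$, and Lemma~\ref{lem:tensor} applies.
\end{IEEEproof}

\subsection{Comparison with known lower bounds}
Let $R_{\epsilon,n}$ be the non-interactive minimax risk of any problem. Since $\kappa(1)>1$, Theorem~\ref{thm:down} gives
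\begin{equation}\label{eq:transfer}
R_{\epsilon,n}\ge R_{1,\lceil8\kappa(\epsilon)\rceil n}\qquad\text{for all }\epsilon\ge1 .
\end{equation}
For example, the bound $R_{1,n}=\Omega(k/n)$ of \cite{DJW18} for distribution estimation with large $n$ implies the medium privacy bound $\Omega(k/(ne^\epsilon))$ of \cite{YB18}. By Remark~\ref{rem:other}, the $\ell_1$ bound follows in the same way.

As a second example, consider estimating $\int f^2$ for a density $f$ of Besov smoothness $\sigma\in(0,1)$. The lower bound of \cite[Thm.~3.3]{BRS23} has order $N^{-8\sigma/(4\sigma+3)}/\ln^2N$ with $N=n(e^{2\epsilon}-e^{-2\epsilon})^2$. Using only its case $\epsilon=1$, inequality \eqref{eq:transfer} replaces $N\approx ne^{4\epsilon}$ by $N=ne^\epsilon$.

\section{Classification of the tradeoff curves}\label{sec:class}
By Theorem~\ref{thm:down}, if $n^*(\epsilon)$ is $0$ or $\infty$ for one $\epsilon$, then it is so for all $\epsilon$. We exclude these two cases. Call $\psi$ a \emph{mixture} if
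\[
\psi(t)=\sum_{k\in\{1,2,\dots,\infty\}}w_k\min\{t,k\},\qquad w_k\ge0,\quad0<\sum_kw_k<\infty .
\]
The mixture is \emph{finite} if $w_\infty=0$ and only finitely many weights are nonzero.

\begin{theorem}\label{thm:main}
(a) For every problem there is a mixture $\psi$ such that
\[
\tfrac1{10}\,\psi(\kappa(\epsilon))\le\frac1{n^*(\epsilon)}\le3\,\psi(\kappa(\epsilon))\qquad\text{for all }\epsilon>0 .
\]

(b) For every problem the limit $L=\lim_{\epsilon\to0}\epsilon^2n^*(\epsilon)$ exists in $(0,\infty)$, and
\[
e^{-\epsilon}L\le\kappa(\epsilon)\,n^*(\epsilon)\le e^\epsilon L\qquad\text{for all }\epsilon>0 .
\]

(c) For every finite mixture $\psi$ and every sufficiently small $\gamma>0$, there is a problem consisting of two distributions on a finite alphabet such that
\[
\frac{\gamma}{512}\,\psi(\kappa(\epsilon))\le\frac1{n^*(\epsilon)}\le512\,\gamma\,\psi(\kappa(\epsilon))\qquad\text{for all }\epsilon>0 .
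\]
\end{theorem}

On a bounded range of $\epsilon$, every mixture agrees with a finite one, so (c) is a converse to (a). Distribution estimation corresponds to a single weight, and the curves with a plateau in \cite{PAJL} correspond to two. The curve $\min\{\epsilon^2,\epsilon,d\}$ of $d$-dimensional mean estimation \cite{DR19} corresponds to $w_{2^j}=2^{-j}$ for $0\le j<d$.

\subsection{Every curve is a mixture: Proof of Theorem \ref{thm:main}(a),(b)}
Define $\Phi$ on $(0,\infty)$ by $\Phi(\kappa(\epsilon))=1/n^*(\epsilon)$. It is nondecreasing. We apply Theorems~\ref{thm:down} and~\ref{thm:up} to each scheme in the support of a randomized scheme. Since $\lceil8x\rceil\le9x$ for $x\ge1$, and $e^\epsilon<3$ when $\kappa(\epsilon)=1$, they give
\begin{equation}\label{eq:Phi}
\Phi(t)\le9\,\frac t{t'}\,\Phi(t')\quad(t'\le t),\qquad\qquad\Phi(t)\le3t\,\Phi(1)\quad(t\le1).
\end{equation}

Let $\psi$ be the least concave majorant on $[0,\infty)$ of the points $(0,0)$ and $(j,\Phi(j))$, $j=1,2,\dots$. For any $t>0$, the affine function $j\mapsto\Phi(t)(1+9j/t)$ lies above all these points, by monotonicity and \eqref{eq:Phi}. So $\psi$ is finite and $\psi(t)\le10\,\Phi(t)$.

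The function $\psi$ vanishes at $0$, is nondecreasing, and is affine between consecutive integers. It is therefore a mixture, in which $w_k$ is the drop of its slope at $k$ and $w_\infty$ is its limiting slope. For $t\ge1$, concavity gives $\Phi(t)\le\psi(\lceil t\rceil)\le2\psi(t)$. For $t\le1$, \eqref{eq:Phi} gives $\Phi(t)\le3t\psi(1)=3\psi(t)$. This proves (a).

By Theorem~\ref{thm:up}, the function $(1-e^{-\epsilon})^2n^*(\epsilon)$ is nonincreasing. Hence $L$ exists in $(0,\infty]$ and $(1-e^{-\epsilon})^2n^*(\epsilon)\le L$. By Theorem~\ref{thm:down}, $n^*(\epsilon')\le\lceil(b/b')^2\rceil n^*(\epsilon)$. Multiplying by $\epsilon'^2$ and letting $\epsilon'\to0$ gives $L\le(e^\epsilon-1)^2n^*(\epsilon)$. These two inequalities are (b).

\subsection{Every mixture is a curve: Proof of Theorem \ref{thm:main}(c)}
We first reduce $\psi$ to well-separated scales, by the usual discretization of concave functions from interpolation theory. Put $k_1=1$. Let $k_{j+1}$ be the smallest real $t$ with
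\[
\psi(t)\ge4\psi(k_j)\qquad\text{and}\qquad\frac{\psi(t)}t\le\frac{\psi(k_j)}{4k_j},
\]
and stop if there is none. Then $k_{j+1}\ge16k_j$, and the sequence ends at some $k_J$ because $\psi$ is bounded. Let $\psi_j(t)=\psi(k_j)\min\{1,t/k_j\}$. We claim that
\begin{equation}\label{eq:sparse}
\sum_j\sqrt{\psi_j(t)}\le4\sqrt{\psi(t)},\qquad\psi(t)\le4\max_j\psi_j(t).
\end{equation}
Each $\psi_j$ is at most $\psi$. The terms with $k_j\le t$, and those with $k_j>t$, are each dominated by a geometric series with ratio $1/2$. This gives the first inequality.

For the second, note that $\psi=\psi_1$ on $[0,1]$. By continuity, one of the two conditions defining $k_{j+1}$ holds with equality. On $[k_j,k_{j+1}]$ we get $\psi\le4\psi_j$ in the first case and $\psi\le4\psi_{j+1}$ in the second. Finally, the second condition holds for all large $t$, so the stopping rule forces $\psi<4\psi(k_J)$ everywhere. This covers $t\ge k_J$ and proves \eqref{eq:sparse}.

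Let $\cX=\{0,1,\dots,J\}$ and $v_j=\sqrt{\gamma\psi(k_j)/k_j}$. Take $\gamma$ so small that $\gamma\psi\le1$ and $v_j\le1/(4k_j)$ for all $j$. Define two distributions by
\[
p_0(j)=\frac1{4k_j},\qquad p_1(j)=p_0(j)+v_j\qquad(1\le j\le J),
\]
with the remaining mass on the letter $0$. This is possible because $\sum_{j\ge1}p_0(j)\le4/15$. Let $\theta(p_i)=i$ and $\alpha=1/16$. Fix $\epsilon$ and put $t=\kappa(\epsilon)$, so that $v_j^2\min\{t,k_j\}=\gamma\psi_j(t)$.

\emph{Upper bound on $n^*$.} Choose $j$ to maximize $\psi_j(t)$, and apply binary randomized response to $\mathbf 1\{x=j\}$. The resulting unbiased estimator of $p(j)$ has variance $p(j)(1-p(j))+1/t\le2/\min\{t,k_j\}$ per sample. Since $\theta(p)=(p(j)-p_0(j))/v_j$, the risk with $n$ samples is at most $2/(n\gamma\psi_j(t))\le8/(n\gamma\psi(t))$. Hence $n^*(\epsilon)\le129/(\gamma\psi(t))$.

\emph{Lower bound on $n^*$.} Let $Q$ be $\epsilon$-private, let $z_x=dQ_x/d(p_0Q)$, and take norms in $L^2(p_0Q)$. By \eqref{eq:basic} and the bound $z_x\le1/p_0(x)$, we have $\|z_x-1\|^2\le\min\{t,1/p_0(x)\}$. Thus $\|z_j-z_0\|\le4\sqrt{\min\{t,k_j\}}$, and by \eqref{eq:sparse},
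\[
D(p_1Q\|p_0Q)\le\chi^2(p_1Q\|p_0Q)=\Big\|\sum_jv_j(z_j-z_0)\Big\|^2\le16\gamma\Big(\sum_j\sqrt{\psi_j(t)}\Big)^2\le256\,\gamma\psi(t).
\]
A randomized scheme with risk at most $1/16$ yields a test with both error probabilities at most $1/4$. By Pinsker's inequality, the divergence between the two laws of its observations is at least $1/2$. This divergence is at most $256\gamma\psi(t)$ times the expected size. Hence $n^*(\epsilon)\ge1/(512\gamma\psi(t))$, which completes the proof.

\section{Lower bound for interactive protocols}\label{sec:int}
A \emph{sequential $\epsilon$-private protocol} repeatedly chooses an $\epsilon$-private mechanism, depending on earlier outputs and on public randomness, and applies it to a fresh sample. The proof of Theorem~\ref{thm:down} breaks down here, because emulation never produces the outputs on which later choices depend. This costs an additional factor of about $e^\epsilon$.

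\begin{theorem}\label{thm:int}
(a) Let $0<\epsilon'<\epsilon$ and let $Q$ be $\epsilon$-private. There is a sequential $\epsilon'$-private protocol that, for every $p$, outputs a sample with law exactly $pQ$ and uses at most $154\,e^\epsilon\kappa/\kappa'$ samples in expectation. Hence every sequential $\epsilon$-private protocol can be simulated exactly with this overhead.

(b) There is a constant $c>0$ such that for every sufficiently large $\epsilon$ there are two composite hypotheses on a finite alphabet with the following properties. A two-round $\epsilon$-private protocol with $O(\epsilon)$ samples distinguishes them with error probability at most $1/10$. For $1\le\epsilon'\le\epsilon-3\ln\epsilon$, every sequential $\epsilon'$-private protocol with at most $c\,e^{2\epsilon-\epsilon'}/\epsilon^2$ samples has error probability greater than $1/3$.
\end{theorem}

Part (a) is proved in Appendix~\ref{ap:sim}. For (b), we use only the following property of an $\epsilon'$-private protocol with at most $N$ samples. With respect to a measure that does not depend on the inputs $x_1,\dots,x_N$, its transcript $\tau$ has density
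\begin{equation}\label{eq:product}
\prod_{j=1}^Nf_j(\tau,x_j),\qquad\text{where }0<f_j(\tau,x)\le e^{\epsilon'}f_j(\tau,x')\text{ for all }x,x'.
\end{equation}
Fully interactive protocols, in which a user may speak many times within a total budget $\epsilon'$, also have this form. The lower bound therefore applies to them too.

\subsection{The testing problem}
Put $K=\lfloor e^\epsilon/30\rfloor$, $d=\lceil48\epsilon\rceil$ and $\beta=64\epsilon$. For $\nu\in\{\pm1\}^K$, let $p_\nu$ be the uniform distribution on the $K$ pairs $(i,\nu_i)$. A \emph{key} $\omega$ consists of a set $I\subset\{1,\dots,K\}$ of size $d$ and a sign for each element of $I$. It \emph{fits} $\nu$ if at least $3d/4$ of its signs agree with $\nu$. Let $\Omega$ be the set of all keys and $S_\nu$ the set of keys that fit $\nu$.

Given $\nu$ and two tables $F,G:\Omega\to\{\pm1\}$, a sample has one of three types, each with probability $1/3$. A sample of type 1 is drawn from $p_\nu$, a sample of type 2 equals $(2,F)$, and a sample of type 3 equals $(3,G)$. For $\xi\in\{\pm1\}$, hypothesis $\xi$ states that
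\[
G(\omega)=\xi F(\omega)\qquad\text{for all }\omega\in S_\nu .
\]

The protocol at level $\epsilon$ first finds a fitting key and then looks it up. In the first round, $6d$ users replace samples of types 2 and 3 by a symbol $*$ and apply randomized response on $2K+1$ letters. A report equals $(i,\nu_i)$ with probability $(1+b/(3K))/(e^\epsilon+2K)$ and $(i,-\nu_i)$ with probability $1/(e^\epsilon+2K)$, where $b/(3K)\ge9$. So a report differs from $*$ with probability at least $1/3$. Given this, its index is uniform and its sign is correct with probability at least $10/11$. As $\epsilon\to\infty$ we have $d\to\infty$ and $d^2/K\to0$. Hence, with probability tending to one, there are at least $d$ such reports and the first $d$ form a key $\omega\in S_\nu$.

In the second round, $d$ new users map their samples to $*$, $(2,F(\omega))$ or $(3,G(\omega))$ according to type, and apply randomized response on five letters. With probability at least $1-4de^{-\epsilon}-2(2/3)^d$, all reports are truthful and types 2 and 3 both occur. The protocol then outputs $F(\omega)G(\omega)=\xi$. This proves the first assertion of (b).

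\subsection{Derivation of the lower bound}
Let $\epsilon'\ge1$, and assume that
\begin{equation}\label{eq:range}
e^{\epsilon'}\le\frac K{\beta d},\qquad N\le\frac{K^2}{128\,\beta d\,\kappa'} .
\end{equation}
For small $c$ and large $\epsilon$, both conditions follow from the assumptions in (b). We first show that no protocol can find a fitting key.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:product} and \eqref{eq:range}. Let $\nu$ be uniform and let the inputs be i.i.d.\ from $p_\nu$. Then every key $\hat\omega$ computed from the transcript satisfies $\PP(\hat\omega\in S_\nu)\le e^{-3\epsilon}$.
\end{lemma}

\begin{IEEEproof}
Let $P_\nu$ be the law of the transcript, and put $\delta=d/K$. We claim that if $\nu$ and $\nu'$ differ in at most $d$ coordinates, then
\begin{equation}\label{eq:renyi}
\int\Big(\frac{dP_\nu}{dP_{\nu'}}\Big)^\beta dP_{\nu'}\le\exp(4N\beta^2\delta^2\kappa')\le e^{\beta d/32}.
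\end{equation}
Write $p_\nu-p_{\nu'}=\delta(q_1-q_2)$ with probability distributions $q_1,q_2$. Fix $\tau$, and extend $f_j$ linearly to signed measures by $f_j(q)=\sum_xq(x)f_j(\tau,x)$. The ratios $z_i=f_j(q_i)/f_j(p_{\nu'})$ lie in $[e^{-\epsilon'},e^{\epsilon'}]$, so $\beta\delta|z_1-z_2|\le1$ by \eqref{eq:range}. We use $(1+x)^\beta\le e^{\beta x}\le1+\beta x+\beta^2x^2$ for $|\beta x|\le1$, together with $(z_1-z_2)^2\le2\kappa'(z_1+z_2)$, which follows from \eqref{eq:basic}. This gives
\[
f_j(p_\nu)^\beta f_j(p_{\nu'})^{1-\beta}\le f_j(\zeta),\qquad
\zeta=p_{\nu'}+\beta\delta(q_1-q_2)+2\beta^2\delta^2\kappa'(q_1+q_2).
\]
The signed measure $\zeta$ does not depend on $j$ or $\tau$, and its total mass is $1+4\beta^2\delta^2\kappa'$. The density \eqref{eq:product} integrates to one for all inputs. By multilinearity, $\prod_jf_j(\zeta)$ therefore integrates to $(1+4\beta^2\delta^2\kappa')^N$. This proves \eqref{eq:renyi}.

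Write $P_\nu(\omega)$ for the probability that $\hat\omega=\omega$. For a key $\omega$ with index set $I$, let $\nu^I$ be obtained from $\nu$ by resampling the coordinates in $I$. Then $\nu^I$ is uniform and independent of the event $\{\omega\in S_\nu\}$, which has probability at most $e^{-d/8}$ by Hoeffding's inequality. By H\"older's inequality,
\[
\PP(\hat\omega\in S_\nu)\le\Big(\sum_\omega\E\big[\mathbf 1\{\omega\in S_\nu\}P_{\nu^I}(\omega)\big]\Big)^{1-1/\beta}
\Big(\sum_\omega\E\big[P_\nu(\omega)^\beta P_{\nu^I}(\omega)^{1-\beta}\big]\Big)^{1/\beta}.
\]
The first sum is at most $e^{-d/8}$. The second has at most $(2K)^d\le e^{\epsilon d}$ terms, and each is at most $e^{\beta d/32}$ by \eqref{eq:renyi} and Jensen's inequality. Since $\beta=64\epsilon\ge8$, the product is at most
\[
\exp\Big(-\frac{7d}{64}+\frac d{64}+\frac d{32}\Big)=e^{-d/16}\le e^{-3\epsilon}.
\]
\end{IEEEproof}

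It remains to show that the tables are useless without a fitting key. Here we adapt the argument with a fooling distribution and Shearer's inequality from communication complexity \cite{GKR16,RS18}.

Let $\PP_0$ be the model in which $\nu,F,G$ are independent and uniform. Let $\PP_\xi$ be the same model, except that $G$ is set equal to $\xi F$ on $S_\nu$. Let $V$ consist of the transcript and the types of the $N$ samples. By \eqref{eq:product}, under $\PP_0$ the variables $\nu,F,G$ remain independent given $V$. Moreover, the conditional laws of $F$ and $G$ have densities at most $e^{N\epsilon'}$ with respect to the uniform law.

Put $\pi(V)=\max_\omega\PP_0(\omega\in S_\nu\mid V)$. Given the types and the two tables, the transcript has the form \eqref{eq:product} in the samples of type 1, and $\nu$ is uniform. Lemma~\ref{lem:key}, applied to the maximizing key, gives
\begin{equation}\label{eq:pi}
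\E_0\,\pi(V)\le e^{-3\epsilon}.
\end{equation}

Fix $\nu$ and $V$. Let $\phi_1$ and $\phi_2$ be the conditional laws under $\PP_0$ of the restrictions of $F$ and $\xi G$ to $S_\nu$, and let $u$ be the uniform law on $\{\pm1\}^{S_\nu}$. The likelihood ratio of $(\nu,V)$ under $\PP_\xi$ against $\PP_0$ is $\Lambda=2^{|S_\nu|}\sum_z\phi_1(z)\phi_2(z)$. By the Cauchy--Schwarz inequality, the triangle inequality, and the bound $\|\sqrt\phi-\sqrt u\|_2^2\le D(\phi\|u)$,
\begin{equation}\label{eq:Lambda}
\Lambda\ge\Big(\sum_z\sqrt{\phi_1(z)\phi_2(z)}\Big)^2\ge1-\big\|\sqrt{\phi_1}-\sqrt{\phi_2}\big\|_2^2\ge1-2D(\phi_1\|u)-2D(\phi_2\|u).
\end{equation}

Order the keys. Let $h_\omega\ge0$ be $\ln2$ minus the entropy of $F(\omega)$ given the earlier entries of $F$, computed under the conditional law given $V$. By the chain rule, $\sum_\omega h_\omega\le N\epsilon'$. Since conditioning reduces entropy, $D(\phi_1\|u)\le\sum_{\omega\in S_\nu}h_\omega$. The numbers $h_\omega$ do not depend on $\nu$, so
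\[
\E_0\big[D(\phi_1\|u)\mid V\big]\le N\epsilon'\,\pi(V).
\]
The same bound holds for $\phi_2$. By \eqref{eq:pi} and \eqref{eq:Lambda}, the total variation distance between the laws of $V$ under $\PP_\xi$ and $\PP_0$ is at most
\[
\E_0(1-\Lambda)_+\le4N\epsilon'e^{-3\epsilon}\le4e^{-\epsilon},
\]
where we used $N\epsilon'\le N\kappa'\le K^2\le e^{2\epsilon}$. The laws under $\PP_{+1}$ and $\PP_{-1}$ are thus within $8e^{-\epsilon}$ of each other, and every test errs with probability at least $1/2-4e^{-\epsilon}$ on some instance. This completes the proof of Theorem~\ref{thm:int}(b).

\begin{remark}\label{rem:loss}
Consider the task of finding a fitting key from samples of $p_\nu$, with loss $\mathbf 1\{\hat\omega\notin S_\nu\}$. Randomized response solves it without interaction from $O(\epsilon)$ samples at level $\epsilon$. By Lemma~\ref{lem:key}, it needs $\Omega(e^{2\epsilon-\epsilon'}/\epsilon^2)$ samples at level $\epsilon'$ in the range of Theorem~\ref{thm:int}(b). So Theorem~\ref{thm:down} does not extend to all bounded losses, even without interaction.
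\end{remark}

\appendices
\section{Proof of Lemma \ref{lem:normal}}\label{ap:normal}
Fix $x_0\in\cX$ and let $q(x,y)$ be a jointly measurable density of $Q_x$ with respect to $Q_{x_0}$. Let $\underline q$ be the essential infimum of the family $\{q(x,\cdot)\}_{x\in\cX}$. It is the infimum of a countable subfamily. Hence privacy gives $e^{-\epsilon}\le\underline q\le q(x,\cdot)\le e^\epsilon\underline q$ almost everywhere, for each $x$.

Let $\mu$ be the probability measure proportional to $\underline q\,Q_{x_0}$, and let $s=(q/\underline q-1)/b$, clipped to $[0,1]$. Then $Q_x=C(1+bs(x,\cdot))\mu$ with a constant $C$ independent of $x$. Integrating shows that $a=\int s(x,y)\mu(dy)$ does not depend on $x$ and that $C=1/(1+ba)$. If $a\in\{0,1\}$, then $Q_x=\mu$ for all $x$, and we take $s\equiv a=1/2$ instead.

\section{Proof of Theorem \ref{thm:int}(a)}\label{ap:sim}
We combine rejection sampling, used for local mechanisms in \cite{KLNRS,BS15}, with the following theorem of Huber \cite{Hub16}. Given $C>1$, $\delta\in(0,1)$ and a coin with unknown heads probability $z$ satisfying $Cz\le1-\delta$, one can produce a flip with heads probability exactly $Cz$, using at most $9.5\,C/\delta$ flips in expectation.

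Write $Q$ as in \eqref{eq:normal}, and put $\bar s(y)=\int s(x,y)p(dx)$. Define
\[
q(y)=\frac{1+b'\bar s(y)}{2+b'},\qquad q_0=\frac{1-b'/b}{2+b'} .
\]
For a given $y$, a user holding $x$ can report heads with probability $(1+b's(x,y))/(2+b')$. This is $\epsilon'$-private, and with fresh users it provides a coin with heads probability $q(y)$.

The density of $pQ$ with respect to $\mu$ is proportional to $q-q_0$. The mechanism \eqref{eq:normal} with $b$ replaced by $b'/(2-b'/b)\le b'$ is $\epsilon'$-private, and its output density is proportional to $q+q_0$. We draw $y$ from this mechanism and accept it with probability
\[
\frac{q(y)-q_0}{q(y)+q_0}=\frac{b'}b\cdot\frac{1+b\bar s(y)}{2-b'/b+b'\bar s(y)}\ge\frac{b'}{2b}.
\]
The first accepted value has law $pQ$, and the expected number of proposals is at most $2b/b'$.

The acceptance probability equals $1-2z$, where $z=q_0/(q(y)+q_0)$. To flip a coin with heads probability $z$, repeatedly choose either the $q(y)$-coin or a public $q_0$-coin with equal probability, and flip it. Stop at the first head, and report whether it came from the public coin. This takes $1/(q(y)+q_0)\le2+b'$ samples in expectation. Huber's theorem with $C=2$ and $\delta=b'/(2b)$ decides acceptance after at most $38b/b'$ such flips in expectation. By Wald's identity, the expected total number of samples is at most
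\[
\frac{2b}{b'}\Big(1+38(2+b')\frac b{b'}\Big)\le154\,\frac{(1+b')b^2}{b'^2}=154\,e^\epsilon\,\frac\kappa{\kappa'} .
\]

\begin{thebibliography}{99}
\bibitem{YB18} M.~Ye and A.~Barg, ``Optimal schemes for discrete distribution estimation under locally differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018. arXiv:1702.00610.
\bibitem{Wang16} S.~Wang, L.~Huang, P.~Wang, Y.~Nie, H.~Xu, W.~Yang, X.-Y.~Li, and C.~Qiao, ``Mutual information optimally local private discrete distribution estimation,'' arXiv:1607.08025, 2016.
\bibitem{YB19} M.~Ye and A.~Barg, ``Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$,'' \emph{Electron. J. Stat.}, vol.~13, 2019.
\bibitem{DR19} J.~Duchi and R.~Rogers, ``Lower bounds for locally private estimation via communication complexity,'' in \emph{Proc. COLT}, 2019.
\bibitem{PAJL} A.~Pensia, A.~R.~Asadi, V.~Jog, and P.-L.~Loh, ``Simple binary hypothesis testing under local differential privacy and communication constraints,'' arXiv:2301.03566, 2023.
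\bibitem{DJW18} J.~C.~Duchi, M.~I.~Jordan, and M.~J.~Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, vol.~113, 2018.
\bibitem{AZ24} S.~Asoodeh and H.~Zhang, ``Contraction of locally differentially private mechanisms,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~5, 2024.
\bibitem{KLNRS} S.~P.~Kasiviswanathan, H.~K.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``What can we learn privately?'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{ENU20} A.~Edmonds, A.~Nikolov, and J.~Ullman, ``The power of factorization mechanisms in local and central differential privacy,'' in \emph{Proc. STOC}, 2020.
\bibitem{JMR20} M.~Joseph, J.~Mao, and A.~Roth, ``Exponential separations in local differential privacy,'' in \emph{Proc. SODA}, 2020.
\bibitem{ACT20} J.~Acharya, C.~L.~Canonne, and H.~Tyagi, ``Inference under information constraints II: Communication constraints and shared randomness,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
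\bibitem{Sch38} I.~J.~Schoenberg, ``Metric spaces and positive definite functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~44, 1938.
\bibitem{BBGN19} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim, ``The privacy blanket of the shuffle model,'' in \emph{Proc. CRYPTO}, 2019.
\bibitem{KOV16} P.~Kairouz, S.~Oh, and P.~Viswanath, ``Extremal mechanisms for local differential privacy,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{MP18} A.~Makur and Y.~Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{PW17} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}, Springer, 2017.
\bibitem{BRS23} C.~Butucea, A.~Rohde, and L.~Steinberger, ``Interactive versus non-interactive locally differentially private estimation: Two elbows for the quadratic functional,'' \emph{Ann. Statist.}, vol.~51, 2023. arXiv:2003.04773.
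\bibitem{GKR16} A.~Ganor, G.~Kol, and R.~Raz, ``Exponential separation of information and communication for Boolean functions,'' \emph{J. ACM}, vol.~63, 2016.
\bibitem{RS18} A.~Rao and M.~Sinha, ``Simplified separation of information and communication,'' \emph{Theory Comput.}, vol.~14, 2018.
\bibitem{BS15} R.~Bassily and A.~Smith, ``Local, private, efficient protocols for succinct histograms,'' in \emph{Proc. STOC}, 2015.
\bibitem{Hub16} M.~Huber, ``Nearly optimal Bernoulli factories for linear functions,'' \emph{Combin. Probab. Comput.}, vol.~25, 2016.
\end{thebibliography}
\end{document}
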